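\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mX}{\mathcal X}
\newcommand{\mY}{\mathcal Y}
\newcommand{\mG}{\mathcal G}
\newcommand{\mP}{\mathcal P}
\newcommand{\mT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\TV}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\Tcov}{\mT_{\mathrm{cov},t}}
\newcommand{\Trem}{\mT_{\mathrm{rem},t}}
\newcommand{\tA}{\widetilde A}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Bayesian Total Variation\\ Balance Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

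\begin{abstract}
We consider two probability measures that undergo the same Bayesian update, with the observation drawn from the law predicted by the first. Gonz\'alez, Akyildiz, Crisan and M\'iguez showed that their total variation distance changes, on average, by the difference between a covariance and a non-negative remainder. We give a short proof of this balance identity in its full generality. A three-line computation yields an exact formula for each fixed value of the observation, and one integration turns the terms of that formula into the terms of the identity. The usual Dobrushin-type bound for the update, previously proved separately, becomes a corollary.
\end{abstract}

\section{Introduction}

\subsection{Motivation and problem statement}

A nonlinear filter that is run with the wrong prior or the wrong dynamics carries an error from one time step to the next. How this error evolves is the subject of an extensive literature on stability and robustness; see, e.g., \cite{OP,CvH,MY}. In total variation, the effect of a Markov prediction step is controlled by its contraction coefficient. The effect of Bayes' rule is less transparent, because the two measures being compared are divided by different normalizing constants.

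Most results on the update are inequalities. Sprungk \cite[Theorem~8]{Sprungk} gives a local Lipschitz estimate for a fixed observation. McDonald and Y\"uksel \cite[Example~3.3 and Lemma~3.2]{MY} average over the observation. They show that the distance can grow and, under absolute continuity, that it grows by a factor of at most two.

The main theorem of Gonz\'alez, Akyildiz, Crisan and M\'iguez \cite[Theorem~3.4]{GACM} replaces such estimates by an equality. For the true predictive law $\xi_t$ and any competing law $\widehat\xi_t$ computed from the observations $Y_{1:t-1}$, their \emph{Bayesian total variation balance identity} reads
\begin{equation}\label{eq:intro}
\E\bigl[\TV{U_{Y_t}(\xi_t)-U_{Y_t}(\widehat\xi_t)}\bigm|Y_{1:t-1}\bigr]
=\TV{\xi_t-\widehat\xi_t}-\Trem+\Tcov ,
\end{equation}
where $U_{Y_t}$ is the update, $\Tcov$ is a covariance and $\Trem\ge0$. The only earlier proof that we know of is the one in \cite[Appendix~B.1]{GACM}. It expands an expected posterior probability into three pieces, changes measure from one observation law to the other, handles the two halves of a symmetric difference separately, recombines the pieces and changes measure back. Our aim is to reach \eqref{eq:intro} directly.

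\subsection{Contributions}

\subsubsection{A balance for each observation}

We show that the balance already holds before any averaging. For a fixed observation $y$, the posterior distance multiplied by the predictive density of $y$ is a sum of three terms, given in \eqref{eq:pointwise} below. Their integrals in $y$ are, in order, the three terms on the right of \eqref{eq:intro}. There is no passage back and forth between observation laws, and one dominating function settles all questions of integrability. We assume nothing beyond the hypotheses of \cite{GACM} and use none of its lemmas.

The two ingredients of the computation are familiar. The first is the usual rearrangement of a difference of normalized measures. It appears in the proof of \cite[Lemma~3.2]{MY} and in \cite[Appendix~A.2]{GACM}, in both cases followed by a triangle inequality. The second is the sign argument behind the Neyman--Pearson lemma and the excess-risk formula for classifiers \cite[Theorem~2.2]{DGL}, which \cite{GACM} also applies to each half of the symmetric difference. Our contribution is to notice that, if the rearrangement is evaluated on the posterior Hahn set instead of being estimated, these two facts are the entire proof.

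\subsubsection{One source for the update estimates}

The error bounds of \cite{GACM} draw on two separately proved results: the identity, for updates that are non-expansive on average, and a version of the McDonald--Y\"uksel inequality, for all other updates. We deduce the second from the first in one line.

\subsection{Outline of the paper}

Section~\ref{sec:model} fixes the model. The identity is stated and proved in Section~\ref{sec:balance}. Section~\ref{sec:miss} recalls how it is applied to misspecified filters, Section~\ref{sec:example} checks it on an example, and Section~\ref{sec:concl} contains closing comments. Routine measurability facts are verified in the appendix.

\subsection{Notation}

The probability measures on a Borel set $S$ form the set $\mP(S)$. Given a finite signed measure $\lambda$, we write $\lambda(f)$ for $\int f\,\dd\lambda$, $f\lambda$ for the measure with density $f$ with respect to (w.r.t.) $\lambda$, and $|\lambda|$ for the variation of $\lambda$. A measurable set $A$ is a \emph{positive Hahn set} of $\lambda$ if $\lambda$ is non-negative on subsets of $A$ and non-positive on subsets of $A^c$. For $\mu,\nu\in\mP(S)$ and any positive Hahn set $A$ of $\mu-\nu$,
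\begin{equation}\label{eq:tv}
\TV{\mu-\nu}:=\sup_B|\mu(B)-\nu(B)|=\mu(A)-\nu(A).
\end{equation}
For a Markov kernel $M$, the number $\|M\|\in[0,1]$ is the least $c\ge0$ such that $\TV{M(\mu)-M(\nu)}\le c\,\TV{\mu-\nu}$ for all $\mu,\nu$. We use $\E^\rho$ for integration against a law $\rho$, and set $\Cov^\rho(Z,W):=\E^\rho[ZW]-\E^\rho[Z]\,\E^\rho[W]$ when $Z$ is integrable and $W$ is bounded.

\section{Filters driven by random observations}\label{sec:model}

\subsection{Model}

We adopt the setting of \cite{GACM}. On a probability space $(\Omega,\mathcal F,\mathbb P)$, the state $\{X_t\}_{t\ge0}$ is a Markov chain in a Borel set $\mX\subseteq\mathbb R^{d_x}$, with initial law $\pi_0$ and transition kernels $K_t$. Given the whole chain, the observations $\{Y_t\}_{t\ge1}$ are independent, and $Y_t$ has Lebesgue density $g_t(\cdot\mid X_t)$ on a Borel set $\mY\subseteq\mathbb R^{d_y}$. When $t$ is understood, we abbreviate $g_y(x):=g_t(y\mid x)$. The function $g_t$ is jointly measurable and strictly positive, each $g_y$ is bounded, and
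\begin{equation}\label{eq:norm}
\int_\mY g_y(x)\,\dd y=1\qquad\text{for all }x\in\mX .
\end{equation}
Let $\mG_t:=\sigma(Y_{1:t})$, with $\mG_0$ trivial. A $\mG_t$-measurable random probability measure on $\mX$ is a probability kernel from $(\Omega,\mG_t)$ to $\mX$.

\subsection{Prediction, update and link operators}

For $\mu\in\mP(\mX)$ and $y\in\mY$ we have $0<\mu(g_y)<\infty$, so we can define
\[
K_t(\mu):=\int_\mX K_t(x,\cdot)\,\mu(\dd x),\qquad
U_y(\mu):=\frac{g_y\,\mu}{\mu(g_y)},\qquad
L_t(\mu)(\dd y):=\mu(g_y)\,\dd y .
\]
The \emph{link} $L_t(\mu)\in\mP(\mY)$ is the law of the observation when the state has law $\mu$. The recursion
\[
\xi_t:=K_t(\pi_{t-1}),\qquad \pi_t:=U_{Y_t}(\xi_t)
\]
produces the conditional laws of $X_t$ given $\mG_{t-1}$ and given $\mG_t$, respectively. Conditioning first on $(X_t,Y_{1:t-1})$ shows that $L_t(\xi_t)$ is the conditional law of $Y_t$ given $\mG_{t-1}$.

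\section{The balance identity}\label{sec:balance}

Fix $t\ge1$ and two $\mG_{t-1}$-measurable random probability measures $\mu,\nu$ on $\mX$. Neither has to be absolutely continuous w.r.t.\ the other. Take any positive Hahn sets
\[
\tA\ \text{ of }\ \mu-\nu
\qquad\text{and}\qquad
A_y\ \text{ of }\ U_y(\mu)-U_y(\nu),\quad y\in\mY,
\]
whose indicators are jointly measurable in $(\omega,x)$ and $(\omega,y,x)$, respectively, with $\Omega$ carrying $\mG_{t-1}$. Appendix~\ref{app:meas} confirms that such a choice exists. Following \cite{GACM}, put $q_y:=U_y(\nu)(A_y)\in[0,1]$ and define
\[
\Trem(\mu,\nu):=\E^{L_t(\mu)}\!\left[\frac{|\mu-\nu|\bigl(g_{Y_t}\one_{A_{Y_t}\triangle\tA}\bigr)}{\mu(g_{Y_t})}\right],
\qquad
\Tcov(\mu,\nu):=\Cov^{L_t(\mu)}\!\left(\frac{\nu(g_{Y_t})}{\mu(g_{Y_t})},\,q_{Y_t}\right),
\]
and $\mT_t:=\Trem-\Tcov$. In these expressions the past is held fixed and $Y_t$ is integrated against $L_t(\mu)$. Evidently $\Trem\ge0$.

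\begin{theorem}[Balance identity, {\cite[Theorem~3.4]{GACM}}]\label{thm:main}
Almost surely, $\Trem(\mu,\nu)$ and $\Tcov(\mu,\nu)$ are finite and
\begin{equation}\label{eq:main}
\E^{L_t(\mu)}\bigl[\TV{U_{Y_t}(\mu)-U_{Y_t}(\nu)}\bigr]
=\TV{\mu-\nu}-\mT_t(\mu,\nu).
\end{equation}
In particular, the left-hand side is at most $\TV{\mu-\nu}$ exactly when $\mT_t(\mu,\nu)\ge0$.
\end{theorem}

\begin{proof}
Fix $\omega$ and let $\lambda:=\mu-\nu$. Like $\lambda$, the function $\one_{\tA}-\one_{A_y}$ is non-negative on $\tA$ and non-positive off $\tA$. Its absolute value is $\one_{A_y\triangle\tA}$, so
\begin{equation}\label{eq:sign}
(\one_{\tA}-\one_{A_y})\,\lambda=\one_{A_y\triangle\tA}\,|\lambda| .
\end{equation}
Hence, for every $y\in\mY$,
\begin{align}
\mu(g_y)\,\TV{U_y(\mu)-U_y(\nu)}
&=\mu(g_y\one_{A_y})-\mu(g_y)\,q_y\notag\\
&=\lambda(g_y\one_{A_y})-\lambda(g_y)\,q_y\notag\\
&=\lambda(g_y\one_{\tA})-|\lambda|(g_y\one_{A_y\triangle\tA})-\lambda(g_y)\,q_y .
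\label{eq:pointwise}
\end{align}
The first line is \eqref{eq:tv}. The second subtracts $\nu(g_y\one_{A_y})-\nu(g_y)q_y$, which is zero by the definition of $q_y$. The third is \eqref{eq:sign}.

Now integrate w.r.t.\ $\dd y$. This is legitimate because each term in \eqref{eq:pointwise} is bounded in absolute value by $|\lambda|(g_y)$, whose integral is $|\lambda|(\mX)\le2$ by \eqref{eq:norm}. The left-hand side becomes that of \eqref{eq:main}. By Fubini's theorem and \eqref{eq:norm}, the first term gives $\lambda(\tA)=\TV{\mu-\nu}$. The second gives $-\Trem(\mu,\nu)$ by definition. The third gives
\begin{equation}\label{eq:cov}
\int_\mY\bigl(\nu(g_y)-\mu(g_y)\bigr)q_y\,\dd y
=\E^{L_t(\mu)}\!\left[\Bigl(\frac{\nu(g_{Y_t})}{\mu(g_{Y_t})}-1\Bigr)q_{Y_t}\right]
=\Tcov(\mu,\nu),
\end{equation}
since the ratio has mean $\int_\mY\nu(g_y)\,\dd y=1$. This proves \eqref{eq:main}, and the last assertion can be read off from it.
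\end{proof}

\begin{remark}
The argument works for every $\omega$, and for any $\sigma$-finite reference measure in place of $\dd y$. Boundedness of $g_y$ can also be dropped. Its only role is to make $\mu(g_y)$ and $\nu(g_y)$ finite, and \eqref{eq:norm} already ensures this for almost every $y$.
\end{remark}

Formula \eqref{eq:cov} also yields the averaged bound of \cite[Lemma~3.2]{MY} and \cite[Lemma~3.3]{GACM}, which is the following statement with the remainder discarded.

\begin{corollary}\label{cor:dob}
Almost surely,
\[
\E^{L_t(\mu)}\bigl[\TV{U_{Y_t}(\mu)-U_{Y_t}(\nu)}\bigr]
\le(1+\|L_t\|)\,\TV{\mu-\nu}-\Trem(\mu,\nu).
\]
\end{corollary}

\begin{proof}
As $0\le q_y\le1$, \eqref{eq:cov} gives $\Tcov(\mu,\nu)\le\int_\mY(\nu(g_y)-\mu(g_y))^+\dd y=\TV{L_t(\mu)-L_t(\nu)}\le\|L_t\|\,\TV{\mu-\nu}$. Insert this in \eqref{eq:main}.
\end{proof}

\section{Misspecified filters}\label{sec:miss}

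For completeness, we check that Theorem~\ref{thm:main} now supplies everything about the update that is needed for the error bounds of \cite[Section~4.3]{GACM}. The iteration below is the one used there.

Let a second filter start from $\widehat\pi_0$, use kernels $\widehat K_t$ and process the same observations, so that $\widehat\xi_t:=\widehat K_t(\widehat\pi_{t-1})$ and $\widehat\pi_t:=U_{Y_t}(\widehat\xi_t)$. Set
\[
a_t:=\E\TV{\pi_t-\widehat\pi_t},\qquad
b_t:=\E\TV{\xi_t-\widehat\xi_t},\qquad
\varepsilon_{t-1}:=\sup_{\rho\in\mP(\mX)}\TV{K_t(\rho)-\widehat K_t(\rho)},
\]
and let $c_t:=1-\E[\mT_t(\xi_t,\widehat\xi_t)]/b_t$, with $c_t:=1$ if $b_t=0$.

\begin{corollary}\label{cor:miss}
For every $t\ge1$, identity \eqref{eq:intro} holds almost surely, $0\le c_t\le1+\|L_t\|$, and
\begin{equation}\label{eq:error}
a_t\le a_0\prod_{i=1}^t c_i\|K_i\|+\sum_{j=1}^t c_j\,\varepsilon_{j-1}\prod_{i=j+1}^t c_i\|K_i\| .
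\end{equation}
If, moreover, $\E[\mT_t(\xi_t,\widehat\xi_t)]\ge0$ for all $t$ and $C:=\sup_t c_t\|K_t\|<1$, then
\[
\limsup_{t\to\infty}a_t\le\frac{\sup_t\varepsilon_t}{1-C}.
\]
\end{corollary}

\begin{proof}
Since $Y_t$ has conditional law $L_t(\xi_t)$, \eqref{eq:intro} is \eqref{eq:main} for the pair $(\xi_t,\widehat\xi_t)$. Taking expectations gives $a_t=c_tb_t$; when $b_t=0$, both sides vanish. Thus $c_t\ge0$, and $c_t\le1+\|L_t\|$ by Corollary~\ref{cor:dob}. The triangle inequality through $K_t(\widehat\pi_{t-1})$ gives $b_t\le\|K_t\|a_{t-1}+\varepsilon_{t-1}$, and \eqref{eq:error} follows by iteration. Under the additional hypotheses $c_j\le1$ for all $j$, so \eqref{eq:error} is at most $a_0C^t+(\sup_s\varepsilon_s)/(1-C)$.
\end{proof}

\section{Example}\label{sec:example}

In the following example every term of the identity can be computed by hand. Let $\mX=\{1,2,3\}$ and $\mY=[0,2)$, and write measures and functions on $\mX$ as vectors. For $\frac12\le\theta\le\frac45$, take
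\[
\mu=(\tfrac12,\tfrac12,0),\qquad \nu=(0,\theta,1-\theta),\qquad
g_y=\begin{cases}(\frac15,\frac45,\frac45),&y<1,\\[2pt](\frac45,\frac15,\frac15),&y\ge1.\end{cases}
\]
Then $\TV{\mu-\nu}=\frac12$ and we may choose $\tA=\{1\}$. For all $y$ we have $\mu(g_y)=\frac12$ and $U_y(\nu)=\nu$. The remaining quantities are
\[
\begin{array}{c|ccccc}
 &\nu(g_y)&U_y(\mu)&A_y&q_y&\TV{U_y(\mu)-U_y(\nu)}\\ \hline
y<1&4/5&(1/5,\,4/5,\,0)&\{1,2\}&\theta&1-\theta\\
y\ge1&1/5&(4/5,\,1/5,\,0)&\{1\}&0&4/5
\end{array}
\]
Averaging the last column shows that the expected distance increases by $\frac25-\frac\theta2$. This agrees with \eqref{eq:main}, because
\[
\Tcov=\tfrac3{10}\,\theta\qquad\text{and}\qquad\Trem=\tfrac45\bigl(\theta-\tfrac12\bigr).
\]
At $\theta=\frac45$ both terms equal $\frac6{25}$. In that case $A_y=\{1\}$ is also admissible for $y<1$, and this choice makes both terms zero. The two terms can therefore depend on the Hahn sets, although their difference does not.

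\section{Conclusions}\label{sec:concl}

The balance identity of \cite{GACM} is the integral of the elementary formula \eqref{eq:pointwise}. The formula also shows where each correction comes from. The covariance accounts for the gap between the two normalizing constants, and the remainder is the mass lost by testing $\mu-\nu$ on the posterior Hahn set rather than on its own. Deciding which of the two is larger in a given model is a separate question, which our argument does not address; \cite[Section~5.1]{GACM} gives a sufficient condition for non-expansivity in the scalar Gaussian case.

\appendix

\section{Technical details for Section~\ref{sec:balance}}\label{app:meas}

Jointly measurable Hahn sets are part of the hypotheses of Theorem~\ref{thm:main}, both here and in \cite{GACM}, where their existence is deduced from a measurable Radon--Nikodym theorem. We record a direct verification, using the classical martingale construction of densities \cite{Doob}.

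Let $\mathcal Q_n$ be the countable partition of $\mX$ induced by the half-open dyadic cubes of side $2^{-n}$. With $0/0:=0$, put
\[
f_n:=\sum_{Q\in\mathcal Q_n}\frac{\mu(Q)}{\mu(Q)+\nu(Q)}\,\one_Q,
\qquad f:=\limsup_{n\to\infty}f_n .
\]
These functions are jointly measurable in $(\omega,x)$. For fixed $\omega$, $f_n$ is the conditional expectation of $\dd\mu/\dd(\mu+\nu)$ given $\sigma(\mathcal Q_n)$, under the law $(\mu+\nu)/2$. L\'evy's upward theorem \cite[Theorem~14.2]{Williams} states that the conditional expectations of an integrable variable along increasing $\sigma$-algebras converge almost surely to its conditional expectation given the $\sigma$-algebra they generate. Here the latter is the Borel $\sigma$-algebra, so $\mu=f(\mu+\nu)$ and $\nu=(1-f)(\mu+\nu)$. The densities of $\mu-\nu$ and $U_y(\mu)-U_y(\nu)$ w.r.t.\ $\mu+\nu$ are then $2f-1$ and $g_y\bigl[f/\mu(g_y)-(1-f)/\nu(g_y)\bigr]$. Hence
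\[
\tA=\{f\ge\tfrac12\}\qquad\text{and}\qquad
A_y=\Bigl\{f\ge\frac{\mu(g_y)}{\mu(g_y)+\nu(g_y)}\Bigr\}
\]
are positive Hahn sets. They are jointly measurable, because integrating a non-negative jointly measurable function, such as $g_y(x)$, against a kernel gives a measurable function of the remaining variables.

The same fact shows that, for any admissible choice of Hahn sets, $q_y$, $\lambda(g_y)$, $\lambda(g_y\one_{A_y})$ and $\lambda(g_y\one_{\tA})$ are measurable in $(\omega,y)$. By \eqref{eq:sign} and \eqref{eq:pointwise}, so are $|\lambda|(g_y\one_{A_y\triangle\tA})$ and $\TV{U_y(\mu)-U_y(\nu)}$.

\begin{thebibliography}{9}

\bibitem{CvH}
P.~Chigansky and R.~van Handel (2007).
Model robustness of finite state nonlinear filtering over the infinite time horizon.
\emph{Ann. Appl. Probab.} \textbf{17}, 688--715.

\bibitem{DGL}
L.~Devroye, L.~Gy\"orfi and G.~Lugosi (1996).
\emph{A Probabilistic Theory of Pattern Recognition}. Springer, New York.

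\bibitem{Doob}
J.~L. Doob (1953).
\emph{Stochastic Processes}. Wiley, New York.

\bibitem{GACM}
F.~Gonz\'alez, \"O.~D. Akyildiz, D.~Crisan and J.~M\'iguez (2026).
An operator-theoretic analysis of nonlinear filtering under model misspecification.
arXiv:2607.11378.

\bibitem{MY}
C.~McDonald and S.~Y\"uksel (2020).
Exponential filter stability via Dobrushin's coefficient.
\emph{Electron. Commun. Probab.} \textbf{25}.
Results are numbered as in arXiv:1910.08463.

\bibitem{OP}
D.~Ocone and E.~Pardoux (1996).
Asymptotic stability of the optimal filter with respect to its initial condition.
\emph{SIAM J. Control Optim.} \textbf{34}, 226--243.

\bibitem{Sprungk}
B.~Sprungk (2020).
On the local Lipschitz stability of Bayesian inverse problems.
\emph{Inverse Problems} \textbf{36}, 055015. arXiv:1906.07120.

\bibitem{Williams}
D.~Williams (1991).
\emph{Probability with Martingales}. Cambridge University Press, Cambridge.

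\end{thebibliography}

\end{document}
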